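# On Strong Duality for Continuous-time Dynamic Network Flows with Incommensurable Transit Times

Claude

*Autonomous unpublished manuscript*

**Abstract**

Duality theorems and discretization methods for minimum cost flows in continuous time usually rest on a partition of the time interval that is compatible with all transit times. For incommensurable transit times there is in general no such partition. We show that it is not needed when the nodes can store flow.

We consider piecewise constant transit times, transit capacities and supply rates, continuous piecewise linear storage capacities, and transit costs of bounded variation. If all storage capacities are positive, then every feasible instance has primal and dual optimum solutions of equal value. This holds for arbitrary real transit times and without a Slater condition. Moreover, the optimum value is enclosed to within $O(1/k)$ by two linear programs of size $O(k)$. Storage capacities may also vanish at some nodes, provided that cycle transit times are commensurable within each component of the subnetwork on these nodes. For constant transit times, this condition is necessary if strong duality is to hold for all such data. The main tool is an error bound of Hoffman type.

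**Keywords:** Dynamic network flows, continuous linear programming, strong duality, error bounds, discretization.

## 1 Introduction

Dynamic network flows model transport and production systems in which travel takes time and the data change during the planning period. In the continuous time model, the minimum cost problem is a linear program in a function space. An optimum dual solution certifies optimality and prices supplies and storage, but in infinite dimensions it need not exist. The known existence theorems for general instances require the transit times to fit a common time grid. The aim of this paper is to determine when this requirement can be dropped.

### 1.1 Problem Description and Formulation

Consider a directed network with node set $N$, arc set $A$ and time horizon $T$. Parallel arcs are allowed. An arc $e$ has a transit cost $c_e(t)$, a transit capacity $a_e(t)$ and a transit time $\lambda_e(t)$. A node $i$ has a supply rate $r_i(t)$, a storage cost $d_i(t)$, a storage capacity $b_i(t)$ and an initial storage $y_i(0)$. We write $\bar r(t)=\int_0^t r(s)\,ds$.

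A *flow* is a measurable function $x$ on $[0,T]$ with $0\le x\le a$. It induces the storage

$$y_i(t)=y_i(0)+\bar r_i(t)-\sum_{e=(i,j)}\int_0^t x_e(s)\,ds+\sum_{e=(j,i)}\int_{\{s:\ s+\lambda_e(s)\le t\}}x_e(s)\,ds. \tag{1}$$

The *Continuous-time Dynamic Network Flow Problem* is

$$\text{CDNFP}:\quad \min\ \operatorname{cost}(x)=\int_0^T\big(c(t)^Tx(t)+d(t)^Ty(t)\big)\,dt\quad\text{s.t.}\quad 0\le x\le a,\ \ 0\le y\le b .$$

Its feasible region is denoted by $F$. Following [7], we use the dual problem

$$\begin{aligned}
\text{CDNFP}^*:\quad\max\ &-\int_0^T(y(0)+\bar r)^Td\pi-\int_0^Ta^T\rho\,dt-\int_0^Tb^Td\eta\\
\text{s.t. }\ &\pi_i(t)-\pi_j(t+\lambda_e(t))-\rho_e(t)\le c_e(t),\qquad e=(i,j)\in A,\ t\in[0,T],\\
&\eta(t)\ \text{ and }\ \pi(t)+\eta(t)-\textstyle\int_t^Td(s)\,ds\ \text{ nondecreasing}.
\end{aligned}$$

Here $\rho\ge0$ is bounded and measurable. The functions $\pi$ and $\eta$ are right continuous, have bounded variation and vanish for $t\ge T$.

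We write $V[\cdot]$ for the optimum value of a problem. *Strong duality* means that both problems attain their optimum values and that these values agree.

### 1.2 Results from the Literature

Max-flow min-cut theorems in continuous time are due to Anderson, Nash and Philpott [1] and, with arbitrary transit times, to Philpott [14]. Anderson and Philpott [2] formulate a dual of CDNFP and prove weak duality. Pullan [15, 16] establishes strong duality for separated continuous linear programs, which cover zero transit times. In [17] he treats rational transit times and piecewise constant or linear data.

The starting point of our work is the paper of Hashemi, Nasrabadi and Skutella [7]. They call a partition of $[0,T]$ *valid* if it contains the breakpoints of the data and is closed under forward and backward shifts by the transit times. For piecewise constant or linear data and a valid partition $P$, they enclose the optimum value between two static problems whose values differ by $O(\|P\|)$. From this they derive the absence of a duality gap (Theorem 2.6 there) and convergent algorithms. They obtain strong duality when some optimum flow is piecewise constant on a valid partition (Theorem 3.3 there).

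Valid partitions need not exist. If $T=3$ and the transit times $1$ and $\sqrt2$ both occur, then a valid partition would contain an infinite orbit of an irrational rotation.

Koch and Nasrabadi [9] raise the question of strong duality in general. They answer it for piecewise analytic data, with rational transit times and a rational horizon. To our knowledge, theirs is the most general published result. Their proof starts from a piecewise analytic optimum flow and uses shortest augmenting paths. They also show that dynamic shortest paths can fail to exist when the transit times, allowed to be negative, are irrational [10].

Real transit times can be handled in other flow problems, such as transshipments over time in networks with constant data [20]. The rounding method of Fleischer and Skutella [6] also avoids a common grid, but it enlarges the time horizon.

### 1.3 Contribution and Organization of the Paper

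We keep the constraint data of [7] and allow transit costs of bounded variation. We replace the existence of valid partitions by a weaker condition, Assumption 2 below, which involves only the nodes whose storage capacity vanishes at some time. **If all storage capacities are positive, the transit times may be arbitrary nonnegative real step functions.**

In Section 2 we show that a partition has to follow the transit times only near the points where storage is forced to one of its bounds, and that a finite partition can do so. In Section 3 we deduce an error bound. A flow that violates the storage constraints by $\varepsilon$ is within $O(\varepsilon)$ of a feasible flow, measured in cumulative flow.

Section 4 contains the main results. Under Assumptions 1 and 2, every feasible instance satisfies strong duality (Theorem 4.1), and discretization converges at the linear rate of [7] (Theorem 4.2). Equality of the two optimum values alone would follow from a minimax argument. The substance lies in dual attainment and in the rate.

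In Section 5 we characterize the networks with constant transit times for which strong duality holds for all data of this class. We also give an instance with positive storage capacities in which no optimum flow has bounded variation. The regularity of optimum flows used in [7] and [9] is therefore unavailable here.

Our capacities and supplies are less general than the piecewise analytic ones in [9]. Our constants, and the partition used for the upper bound, come from existence arguments, and we make no claim about running times.

Several tools are borrowed. We use Hoffman's error bound [8], the sensitivity theorem of Cook, Gerards, Schrijver and Tardos [5], and the patching construction of Pullan [15]. Isolating the constraints that are tight for all feasible solutions is the idea of facial reduction [3]. Linear estimates in the uniform norm are known for differential inclusions without delays under an inward pointing condition [4].

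## 2 Time-expanded Networks and Aligned Partitions

We begin with some definitions and our two assumptions.

**Definition 2.1.**

1. A *node-time pair* (NTP) is a member of $N\times[0,T]$. For an arc $e=(i,j)$, the NTPs $(i,t)$ and $(j,t+\lambda_e(t))$ are *linked*. A set of NTPs is *connected* if any two of its members are joined within the set by links, used in either direction.
2. $N_0$ is the set of nodes $i$ with $\min_t b_i(t)=0$, and $N_+=N\setminus N_0$.
3. The transit time of a closed walk is the sum of the transit times of its forward arcs minus that of its backward arcs. An arc whose transit time takes several values counts as several parallel arcs. A set of nodes is *commensurable* if, within each weakly connected component of the subnetwork it induces, the transit times of all closed walks are integer multiples of one number.

**Assumption 1.** *The functions $a\ge0$, $\lambda\ge0$ and $r$ are piecewise constant and right continuous. The function $b\ge 0$ is continuous and piecewise linear. The function $c$ has bounded variation, and $d$ is bounded and measurable.*

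**Assumption 2.** *There is a number $L_0$ such that every connected subset of $N_0\times[0,T]$ has at most $L_0$ members.*

Unlimited storage is modeled by a large constant $b_i$.

**Lemma 1.** *Assumption 2 holds if $N_0$ is empty, if $N_0$ is commensurable, or if a valid partition in the sense of [7] exists.*

*Proof.* The first case is trivial. In the second, two NTPs of a connected set at the same node differ by the transit time of a closed walk. These times lie in a discrete subgroup of $\mathbb R$. In the third case, every link preserves the distance from the current time to the last breakpoint at or before it. A connected set then has at most one member per node and breakpoint. □

In Sections 2–4 we suppose that Assumptions 1 and 2 hold and that $F\neq\emptyset$.

### 2.1 Condensed Networks

Split each arc into finitely many *segments*. A segment $e$ is used during an open interval $I_e$, on which $a_e$ and $\lambda_e$ are constant, and either all or none of its flow arrives by time $T$. Segments of the second kind are redirected, with transit time zero, to an additional node. This node has no supply, no storage cost and a large storage capacity. The problem is unchanged, and now $I_e+\lambda_e\subseteq(0,T)$ for all segments. Let $E$ be the set of segments.

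The *slacks* of a flow at node $i$ are $s_i^+=y_i$ and $s_i^-=b_i-y_i$. Let $\Lambda\ge1$ be a Lipschitz constant for all slacks of all flows, and let $b_*>0$ be the smallest storage capacity on $N_+$. We put

$$\operatorname{viol}(x)=\max_{i,t}\max\{0,-s_i^+(t),-s_i^-(t)\},\qquad \|x\|_*=\max_{e,t}\Big|\int_0^tx_e(s)\,ds\Big| .$$

The set of flows is weak\* compact in $L_\infty$, and each $y_i(t)$ is a weak\* continuous affine function of $x$. By (1), changing $x$ by $\varepsilon$ in $\|\cdot\|_*$ changes every slack by $O(\varepsilon)$.

**Definition 2.2.** A *partition* $P=(P_i)_{i\in N}$ consists of one finite subset of $[0,T]$ for each node. The set $P_i$ contains $0$, $T$, the breakpoints of $r_i$ and $b_i$, the endpoints of $I_e$ for the segments leaving $i$, and the endpoints of $I_e+\lambda_e$ for the segments entering $i$.

The *node cells* of $i$ are the open intervals between consecutive points of $P_i$. The *arc cells* of a segment $e=(i,j)$ are the open intervals into which $P_i\cup(P_j-\lambda_e)$ cuts $I_e$. We regard $P$ as a set of NTPs, and $\|P\|$ is the largest length of a node cell.

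Let $F(P)$ be the set of flows that satisfy the storage constraints at the NTPs of $P$. Then $F=\bigcap_PF(P)$. Averaging a flow over each arc cell does not change its storage at the NTPs of $P$.

The set $F(P)$ is described by a static network $G(P)$, which has one vertex for each node cell and an additional root.

- An arc cell $C$ of $e=(i,j)$ gives an arc of capacity $a_e|C|$. It leads from the cell of $i$ containing $C$ to the cell of $j$ containing $C+\lambda_e$.
- A point $t>0$ of $P_i$ gives a holdover arc of capacity $b_i(t)$. It leads from the cell ending at $t$ to the next cell, or to the root if $t=T$.
- A node cell $(t,t')$ of $i$ has supply $\bar r_i(t')-\bar r_i(t)$, plus $y_i(0)$ if $t=0$. The root balances these supplies.

The feasible static flows in $G(P)$ are exactly the vectors of cell totals and storage values of the members of $F(P)$.

The next lemma makes selected node cells coincide with selected arc cells.

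**Lemma 2.** *Let $\mathcal U$ be a set of node cells and $\mathcal O$ a set of arc cells of a partition $P$. Call a link* active *if both its NTPs lie in cells of $\mathcal U$ and it departs during a cell of $\mathcal O$ on its segment. Suppose that no set of $L$ NTPs is connected by active links. Then $P$ has a refinement $Q$ with the following properties.*

1. *$|Q|\le K|P|$, where $K$ depends only on $L$ and $|E|$.*
2. *Let $C$ be a node cell of $Q$ inside a cell of $\mathcal U$, and let the segment $e$ leave or enter its node during $C$. Shift $C$ by $-\lambda_e$ if $e$ enters. Then $C$ lies in a single arc cell of $P$ on $e$. If that cell belongs to $\mathcal O$, then $C$ is an arc cell of $Q$.*

*Proof.* For every endpoint $t$ of an arc cell of $P$ on a segment $e=(i,j)$, add $(i,t)$ and $(j,t+\lambda_e)$ to $P$. This gives a set $P^1$ of size $O(|E||P|)$.

Now close $P^1$ under the following rule. If a link departs during a cell of $\mathcal O$, one of its NTPs is in the set, and the other lies in a cell of $\mathcal U$, then add the other. Let $Q$ be the result.

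Every added NTP is joined by active links to an NTP that is linked to a member of $P^1$. An NTP has at most $2|E|$ links, so $|Q|\le(1+2|E|L)|P^1|$.

By the definition of $P^1$, the interval $C$ contains no endpoint of an arc cell of $P$ on $e$. If $C$ lies in a cell of $\mathcal O$, the rule shows that no point of $Q$ at the other end of $e$ cuts it. □

### 2.2 Forced Storage Constraints

A storage constraint is specified by a triple $(i,t,\pm)$. We call it *forced* if its slack $s_i^\pm(t)$ vanishes for every feasible flow. At a node of $N_+$, finitely many constraints already force it.

**Lemma 3.** *Let $\theta_0$ be a forced constraint at an NTP $(v,t^*)$ with $v\in N_+$. Then there is a partition $P$ such that the slack of $\theta_0$ vanishes on all of $F(P)$.*

*Proof.* The case $t^*=0$ is trivial, so let $t^*>0$. For a partition $P$ containing $(v,t^*)$, let $m(P)$ be the maximum slack of $\theta_0$ on $F(P)$. By weak\* compactness, $\inf_Pm(P)=0$.

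For a finite list $\theta$ of constraints, let $g(\theta)$ be the maximum, over all flows, of the sum of their slacks. The function $g$ is Lipschitz in the times occurring in $\theta$.

*Step 1: a cut.* Suppose that $m(P)\le b_*/2$, and take a static flow in $G(P)$ that attains $m(P)$. The holdover arc of $\theta_0$ has residual capacity in the direction that increases the slack, but no residual cycle uses it in that direction. A reachability argument gives a vertex set $S$ that separates the ends of this arc, such that the only residual capacity out of $S$ is the slack $m(P)$ of $\theta_0$.

Let $\theta$ list the holdover arcs that enter $S$, with sign $+$, and those that leave $S$, with sign $-$. This list contains $\theta_0$. By flow conservation, the total residual capacity out of $S$ is the same for every flow $x$, where negative slacks are counted as such. The transit arcs always contribute a nonnegative amount. Hence

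$$g(\theta)\le m(P). \tag{2}$$

*Step 2: few points on $N_+$.* The signs in $\theta$ alternate along each node. For the chosen static flow, the slacks in $\theta$ are nonnegative and sum to at most $b_*/2$. Two consecutive times $t,t'$ of $\theta$ at a node $i\in N_+$ therefore satisfy

$$b_*/2\ \ge\ s_i^+(t)+s_i^-(t')\ \ge\ b_*-\Lambda|t-t'| .$$

Thus $\theta$ has at most $1+2\Lambda T/b_*$ members at each node of $N_+$.

*Step 3: few points in total.* Take the smallest partition containing the NTPs of $\theta$ on $N_+$. Apply Lemma 2 to it, with $\mathcal U$ consisting of all cells on $N_0$ and $\mathcal O$ of all arc cells. Assumption 2 permits this. The resulting partition $Q$ has size bounded independently of $P$.

Let $x\in F(Q)$, and average it over the arc cells of $Q$. The storage at the NTPs of $Q$ does not change, and it becomes linear on every node cell on $N_0$. So the averaged flow satisfies all storage constraints on $N_0$, and hence all constraints in $\theta$. By (2), $m(Q)\le m(P)$. Step 1 applied to $Q$ now gives a list $\theta'$ of bounded length that contains $\theta_0$ and satisfies $g(\theta')\le m(P)$.

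*Step 4: the limit.* Let $m(P)$ tend to zero. Along a subsequence, the lists $\theta'$ have the same nodes and signs, and their times converge. The limit list contains $\theta_0$ and has $g\le0$. Any partition containing its NTPs has the required property. □

### 2.3 Existence of a Partially Aligned Partition

We can now construct the substitute for a valid partition.

**Theorem 2.3.** *There is a partition $Q$ in which some arc cells are declared* fixed*, each at the rate $0$ or $a_e$, and each node cell is declared* aligned *or* loose*, such that the following hold. Let $\mathcal X$ denote the set of flows that have the prescribed rates on the fixed cells.*

*(i) Every flow $x$ has $L_1$-distance $O(\operatorname{viol}(x))$ from $\mathcal X$. In particular, $F\subseteq\mathcal X$.*

*(ii) Let a segment leave or enter a node during an aligned cell $C$ of that node. Then either the segment is fixed at one rate throughout $C$, or $C$ is one of its non-fixed arc cells. For an entering segment, $C$ is shifted by its transit time.*

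*(iii) Some feasible flow is constant on every arc cell and has both slacks positive on the closure of every loose cell.*

*Proof.* Consider a connected set with $q$ NTPs on $N_+$. Deleting these leaves at most $1+2|E|q$ connected pieces on $N_0$. So the set has at most $q+(1+2|E|q)L_0$ members. By the pigeonhole principle, there is an $L$ such that every connected set of $L$ NTPs contains three members

$$(v,t),\ (v,t'),\ (v,t'')\qquad\text{with }v\in N_+,\quad t<t'<t''\le t+\frac{b_*}{2\Lambda}. \tag{3}$$

Let $\sigma$ be the smallest positive number that is a signed sum of at most $L$ transit times, with repetitions allowed. If there is none, put $\sigma=T$. In (3) we have $t'-t\ge\sigma$ and $t''-t'\ge\sigma$.

*Choice of a partition.* Divide $[0,T]$ into closed intervals shorter than $\sigma$. For $v\in N_+$, call such an interval *critical* if it contains the time of a forced constraint at $v$. Select one such constraint for each critical interval. For $v\in N_0$, call all intervals critical.

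At any time in a noncritical interval, each slack is positive for some feasible flow. By continuity, finitely many flows suffice to cover these intervals. Their average $\hat x\in F$ has both slacks at least some $\gamma>0$ on all noncritical intervals.

Choose a partition $P$ with $\Lambda\|P\|\le\gamma/2$ that contains the endpoints of the intervals and the NTPs of the selected constraints. By Lemma 3, we may refine it so that the slack of every selected constraint vanishes on $F(P)$.

Call an arc cell of $P$ *fixed* if its rate is $0$ for all members of $F(P)$, or $a_e$ for all of them. Let $\mathcal O$ consist of the other arc cells. Let $\mathcal U$ consist of the node cells inside critical intervals. By convexity, $G(P)$ has a feasible static flow $f$ that lies strictly between its bounds on all cells of $\mathcal O$.

*Active links connect fewer than $L$ NTPs.* Suppose that they connect $L$ NTPs, and take three of them as in (3). The time $t'$ lies in a critical interval. The constraint selected for this interval has a time $t^*$ with $|t^*-t'|<\sigma$, and therefore $t<t^*<t''$.

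The active links give a walk in $G(P)$ between the cells containing $(v,t)$ and $(v,t'')$. Along this walk, $f$ can be changed in either direction. The holdover arcs of $v$ between $t$ and $t''$ close the walk.

One slack of $f$ vanishes at $t^*$. The opposite slack is at least $b_*$ there, and so at least $b_*/2$ on all these holdover arcs. We can therefore push a small amount of flow around the closed walk in the direction that makes the selected slack positive. This contradicts the choice of $P$.

*Conclusion.* Let $Q$ be the refinement given by Lemma 2. Its node cells inside $\mathcal U$ are aligned, the others are loose, and arc cells inherit the property of being fixed. Then (ii) is part 2 of Lemma 2.

Hoffman's theorem [8] states that the distance of a point from a fixed nonempty polyhedron is at most a constant times its largest constraint violation. So the cell totals of a flow $x$ are within $O(\operatorname{viol}(x))$ of those of a member of $F(P)$. Since fixed cells sit at a capacity bound, this proves (i).

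Finally, average $\hat x$ over the arc cells of $Q$. The storage is unchanged at the NTPs of $Q$. By (ii), it becomes linear on aligned cells. On loose cells it changes by at most $\Lambda\|Q\|\le\gamma/2$. This proves (iii). □

## 3 An Error Bound

We fix $Q$ and $\mathcal X$ as in Theorem 2.3. The constants in $O(\cdot)$ in this section depend only on the constraint data.

### 3.1 Preliminary Results

Our first lemma concerns a function that satisfies linear inequalities approximately, after integration over any interval.

**Lemma 4.** *Let $W=\{w:Mw\le\beta\}$ be a nonempty polytope. There is a constant $K$ with the following property. Suppose that $x$ is bounded and measurable on $[0,\ell]$, and that every component of $\int_t^{t'}(Mx(s)-\beta)\,ds$ is at most $\varepsilon$ for all $0\le t\le t'\le\ell$. Then some measurable function $x'$ with values in $W$ satisfies $\|x-x'\|_*\le K\varepsilon$.*

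*Proof.* By weak\* compactness, it suffices to bound $\int_0^{t_k}(x-x')$ at finitely many times $0=t_0<t_1<\dots<t_p$, with $K$ independent of these times. Let $h(q)=\max_{w\in W}q^Tw$. By the minimax theorem, the best possible bound equals the maximum of

$$\sum_{k=1}^p\int_{t_{k-1}}^{t_k}\big(q_k^Tx(s)-h(q_k)\big)\,ds \tag{4}$$

over all sequences $q_1,\dots,q_{p+1}$ with $q_{p+1}=0$ and $\sum_k\|q_k-q_{k+1}\|_1\le1$.

By linear programming duality, $h(q)=\min\{\beta^Tu:M^Tu=q,\ u\ge0\}$. We use the sensitivity theorem of [5] (see also [18, Theorem 10.5]). It gives a constant $K$, depending only on $M$, such that every optimum solution for one right-hand side $q$ is within $K\|q-q'\|_1$ of an optimum solution for any other right-hand side $q'$.

Starting from $u_{p+1}=0$, we can thus choose optimum solutions $u_k$ for $q_k$ with $\sum_k\|u_k-u_{k+1}\|_1\le K$. Then (4) equals

$$\sum_{k=1}^pu_k^T\int_{t_{k-1}}^{t_k}(Mx(s)-\beta)\,ds .$$

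Decompose each coordinate of the nonnegative sequence $(u_k)$ into its level sets. This writes it as a nonnegative combination of indicator functions of intervals of indices. The total weight, over all coordinates, is at most $K$. Each interval contributes at most $\varepsilon$ times its weight. □

Join each aligned node cell to the non-fixed arc cells that coincide with it by Theorem 2.3(ii). The connected components of the resulting graph are called *blocks*. All cells of a block have the same length $\ell$, and we identify each of them with $(0,\ell)$. For $x\in\mathcal X$, the derivative of a slack on an aligned cell is an affine function, with constant coefficients, of the rates on the arc cells of its block.

A *step flow of order $k$* is a flow that is constant on each of the $k$ equal parts of every arc cell. Let $\operatorname{av}_kx$ be the step flow obtained by averaging $x$ over these parts. For $x\in\mathcal X$, the slacks of $\operatorname{av}_kx$ on an aligned cell interpolate those of $x$ linearly between the $k+1$ division points.

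Let $\Pi$ be the polytope of step flows of order 2 in $\mathcal X$ that satisfy the storage constraints at the endpoints and midpoints of all aligned cells. It contains the flow of Theorem 2.3(iii). Choose $x^0$ in the relative interior of $\Pi$, so close to that flow that its slacks on the closures of the loose cells are positive. Then $x^0\in F$. Moreover, every inequality of $\Pi$ that holds with equality at $x^0$ holds with equality on all of $\Pi$.

We call a non-fixed arc cell *tight* if $x^0$ is at a capacity bound on one of its halves. We call a slack on an aligned cell *tight* if it vanishes at the midpoint for $x^0$.

**Lemma 5.**

1. *Every member of $\Pi$ is at the corresponding bound throughout a tight arc cell, and its tight slacks vanish throughout their cells.*
2. *Let $x\in\mathcal X$ and $\operatorname{viol}(x)\le\varepsilon$. Then $\int|x-x^0|=O(\varepsilon)$ on each tight arc cell, and each tight slack of $x$ has absolute value $O(\varepsilon)$ throughout its cell.*

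*Proof.* If $z\in\Pi$, then $\operatorname{av}_1z\in\Pi$. The rate of $\operatorname{av}_1z$ on a cell is the mean of the two rates of $z$. Its slack at a midpoint is the mean of the slacks of $z$ at the endpoints. Since the tight inequalities hold with equality for both $z$ and $\operatorname{av}_1z$, part 1 follows.

For part 2, note that $\operatorname{av}_2x$ violates the inequalities of $\Pi$ by at most $\varepsilon$. By Hoffman's theorem it is within $O(\varepsilon)$ of $\Pi$. This proves the claim for arc cells, and for tight slacks at the midpoint. The argument uses the bound on the violation only on the closures of the aligned cells.

Now let $\tau\in(0,\ell)$ be any time in a cell with a tight slack $s$. On the arc cells of its block, replace $x$ by its averages over $(0,\tau)$ and $(\tau,\ell)$. The new flow still violates the constraints on aligned cells by at most $\varepsilon$, so its slack at the midpoint is $O(\varepsilon)$. This slack equals $\omega s(\tau)+(1-\omega)s(\tau')$, where $\tau'\in\{0,\ell\}$ and $\omega\ge1/2$. Since $s\ge-\varepsilon$ everywhere, we obtain $|s(\tau)|=O(\varepsilon)$. □

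### 3.2 Repairing an Almost Feasible Flow

**Theorem 3.1 (Error bound).** *Suppose that Assumptions 1 and 2 hold and that $F\ne\emptyset$. There is a constant $K$ such that for every flow $x$ some $x'\in F$ satisfies*

$$\|x-x'\|_*\le K\operatorname{viol}(x).$$

*Proof.* Let $\varepsilon=\operatorname{viol}(x)$. The set of flows is bounded, so we may assume that $\varepsilon$ is small. By Theorem 2.3(i), we may also assume that $x\in\mathcal X$. We modify $x$ four times, each time by $O(\varepsilon)$ in $\|\cdot\|_*$, and we never change it on fixed cells.

*Step 1: tight slacks become constant.* For each block, let $W$ be the polytope of rate vectors that

- satisfy the transit capacities,
- agree with $x^0$ on the tight arc cells, and
- give derivative zero to all tight slacks of the block.

It contains the values of $x^0$, so it is nonempty. By Lemma 5, the flow $x$ satisfies the hypothesis of Lemma 4 with error $O(\varepsilon)$. Applying that lemma in every block gives a flow $x^1\in\mathcal X$ with values in these polytopes and with $\operatorname{viol}(x^1)=O(\varepsilon)$.

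*Step 2: tight slacks become zero.* By Hoffman's theorem, some $z\in\Pi$ is within $O(\varepsilon)$ of $\operatorname{av}_2x^1$. Put

$$x^2=x^1+z-\operatorname{av}_2x^1 .$$

The function $x^2$ has the same cell totals as $z$. It therefore satisfies the storage constraints at the endpoints of all aligned cells.

Each of $x^1$, $z$ and $\operatorname{av}_2x^1$ agrees with $x^0$ on the tight arc cells and has constant tight slacks. The same is then true for $x^2$, and its tight slacks vanish because they vanish at the endpoints. The remaining storage constraints are violated by $O(\varepsilon)$. So are, pointwise, the transit capacities on arc cells that are neither fixed nor tight.

*Step 3: the aligned cells become feasible.* Let $\delta\in(0,1)$. On each arc cell $(0,\ell)$, we patch $x^0$ and a compressed copy of $x^2$:

$$x^3(t)=\begin{cases}x^0(0+),&0<t<\delta\ell/2,\\[2pt] x^2\Big(\dfrac{t-\delta\ell/2}{1-\delta}\Big),&\delta\ell/2\le t\le\ell-\delta\ell/2,\\[6pt] x^0(\ell-),&\ell-\delta\ell/2<t<\ell.\end{cases}$$

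Since the rates are bounded, $\|x^3-x^2\|_*=O(\delta)$. The cell totals of $x^3$ are those of $(1-\delta)x^2+\delta x^0$. So $x^3$ satisfies the storage constraints at the endpoints of the aligned cells.

Consider a slack on an aligned cell, and write $s^0,s^2,s^3$ for its values under $x^0,x^2,x^3$. The slack is an affine function of its initial value, of time, and of the cumulative flows in the block. Hence

$$s^3\big(\delta\ell/2+(1-\delta)\tau\big)=(1-\delta)\,s^2(\tau)+\delta\,s^0(\ell/2),\qquad 0\le\tau\le\ell . \tag{5}$$

For a tight slack the right-hand side is zero. For any other slack, $s^0(\ell/2)>0$ and $s^2\ge-O(\varepsilon)$. Taking $\delta$ to be a sufficiently large constant multiple of $\varepsilon$ makes (5) nonnegative for all of these finitely many slacks. On the two outer pieces of the cell, $s^3$ is linear with nonnegative end values. Thus $x^3$ satisfies all storage constraints on aligned cells.

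*Step 4: the remaining constraints.* The function $x^3$ can violate only storage constraints on loose cells, and transit capacities on arc cells that are neither fixed nor tight. All these violations are $O(\varepsilon)$, whereas $x^0$ satisfies the same constraints with a uniform positive margin. So $x'=(1-\delta')x^3+\delta'x^0$ is feasible when $\delta'$ is a sufficiently large constant multiple of $\varepsilon$. □

Let $\|c\|_{BV}$ denote the supremum norm plus the total variation. Integration by parts shows that the cost is Lipschitz with respect to $\|\cdot\|_*$. This gives an exact penalty.

**Corollary 1.** *There is a constant $K$, independent of the costs, such that with $K_1=K(\|c\|_{BV}+\|d\|_1)$ every flow $x$ satisfies*

$$V[\mathrm{CDNFP}]\le\operatorname{cost}(x)+K_1\operatorname{viol}(x).$$

## 4 Strong Duality and Discretizations

### 4.1 Existence of an Optimum Dual Solution

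Let $\mu$ and $\nu$ be finite nonnegative vector measures on $(0,T]$. Define

$$\eta(t)=-\nu((t,T]),\qquad \pi(t)=\int_t^Td(s)\,ds-\mu((t,T])+\nu((t,T]). \tag{6}$$

The pairs $(\pi,\eta)$ obtained in this way are exactly those allowed in CDNFP\*. For $e=(i,j)$, let $\bar c_e(t)=c_e(t)-\pi_i(t)+\pi_j(t+\lambda_e(t))$. By (1) and Fubini's theorem, every flow satisfies

$$\begin{aligned}\mathcal L(x,\mu,\nu)&:=\operatorname{cost}(x)-\int y^Td\mu-\int(b-y)^Td\nu\\&\phantom{:}=-\int(y(0)+\bar r)^Td\pi-\int b^Td\eta+\int_0^T\bar c^Tx\,dt.\end{aligned} \tag{7}$$

Hence the cost of a feasible flow exceeds the value of a feasible dual solution by

$$\int y^Td\mu+\int(b-y)^Td\nu+\int_0^T\big((\bar c+\rho)^Tx+\rho^T(a-x)\big)\,dt. \tag{8}$$

All terms in (8) are nonnegative, which is weak duality.

**Theorem 4.1 (Strong duality).** *Suppose that Assumptions 1 and 2 hold and that CDNFP is feasible. Then CDNFP and CDNFP\* both have optimum solutions, and*

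$$V[\mathrm{CDNFP}]=V[\mathrm{CDNFP}^*].$$

*The dual solution can be chosen so that $\pi$ and $\eta$ have total variation at most $K(\|c\|_{BV}+\|d\|_1)$, with $K$ independent of the costs. In particular, under Assumption 1 the conclusion holds for every feasible instance with positive storage capacities, whatever its transit times.*

*Proof.* The primal optimum is attained by weak\* compactness. Let $\mathcal M$ be the set of pairs $(\mu,\nu)$ of nonnegative vector measures on $[0,T]$ with total mass at most $K_1$. Define $\mathcal L$ on these pairs by the first line of (7). For every flow $x$,

$$\max_{(\mu,\nu)\in\mathcal M}\mathcal L(x,\mu,\nu)=\operatorname{cost}(x)+K_1\operatorname{viol}(x).$$

By Corollary 1, the minimum of this expression over all flows is $V[\mathrm{CDNFP}]$.

The set of flows and the set $\mathcal M$ are convex and weak\* compact. The function $\mathcal L$ is affine and continuous in $x$, and also in $(\mu,\nu)$. By the minimax theorem [19], minimum and maximum can be interchanged. So some $(\mu,\nu)\in\mathcal M$ satisfies $\mathcal L(x,\mu,\nu)\ge V[\mathrm{CDNFP}]$ for all flows $x$. Removing the atoms at time $0$ does not decrease $\mathcal L$, because $0\le y(0)\le b(0)$.

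Define $\pi$ and $\eta$ by (6), and let $\rho=\max\{0,-\bar c\}$. This is a feasible dual solution. By (7), its value is $\min_x\mathcal L(x,\mu,\nu)\ge V[\mathrm{CDNFP}]$. Weak duality gives equality, and (6) gives the bound on the variation. □

Consequently, under the assumptions of the theorem, a feasible flow is optimum if and only if (8) vanishes for some feasible dual solution.

### 4.2 Lower and Upper Bounds

Substituting (1) into the objective function gives

$$\operatorname{cost}(x)=c_0+\sum_{e\in E}\int_{I_e}\hat c_e x_e\,dt,\qquad \hat c_e(t)=c_e(t)-\int_t^Td_i(s)\,ds+\int_{t+\lambda_e}^Td_j(s)\,ds,$$

where $e=(i,j)$ and $c_0$ is a constant. Each $\hat c_e$ has bounded variation.

For an arbitrary partition $P$, let $LP(P)$ be the static minimum cost flow problem in $G(P)$ with the following costs. The arc of a cell $C$ on $e$ costs $\inf_C\hat c_e$, holdover arcs are free, and $c_0$ is added to the objective function. A uniform grid with $k$ intervals, together with the points required by Definition 2.2, gives a problem of size $O(k)$.

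Let $UP(k)$ be CDNFP restricted to the step flows of order $k$ on the partition $Q$ of Theorem 2.3. The storage of such a flow is piecewise linear, so $UP(k)$ is a linear program of size $O(k)$.

**Theorem 4.2.** *Suppose that Assumptions 1 and 2 hold and that CDNFP is feasible. There is a constant $K$ such that, for every partition $P$ and every $k\ge1$,*

$$0\le V[\mathrm{CDNFP}]-V[LP(P)]\le K\|P\|,\qquad 0\le V[UP(k)]-V[\mathrm{CDNFP}]\le \frac Kk .$$

*Proof.* Every feasible flow gives a solution of $LP(P)$ of no greater cost. Conversely, take an optimum solution of $LP(P)$ and spread it uniformly over each arc cell. The resulting flow $x$ satisfies

$$\operatorname{viol}(x)\le\Lambda\|P\|,\qquad \operatorname{cost}(x)\le V[LP(P)]+\|P\|\sum_{e\in E}a_e\operatorname{Var}(\hat c_e).$$

Corollary 1 now gives the first estimate.

The flow $\tilde x$ of Theorem 2.3(iii) is feasible for every $UP(k)$. So it suffices to prove the second estimate for large $k$. Let $x$ be an optimum flow. Then $\|\operatorname{av}_kx-x\|_*=O(1/k)$. The flow $\operatorname{av}_kx$ satisfies the storage constraints on aligned cells, and it violates those on loose cells by $O(1/k)$. Hence $(1-\delta)\operatorname{av}_kx+\delta\tilde x$ is feasible for a suitable $\delta=O(1/k)$. It is a step flow of order $k$, and its cost is within $O(1/k)$ of the optimum. □

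## 5 The Role of Storage

### 5.1 Necessity of Commensurability

**Theorem 5.1.** *Fix a network with constant transit times and a set $N_0$ of nodes that is not commensurable. For every sufficiently large $T$, there is a feasible instance for which strong duality fails. It satisfies Assumption 1, has continuously differentiable costs, and has $b_i\equiv0$ on $N_0$ and $b_i\equiv1$ elsewhere.*

*Proof.* Some component $H$ of the subnetwork on $N_0$ has two closed walks through a node $v$ whose transit times $\gamma_1,\gamma_2>0$ have irrational ratio.

Give each arc $e$ of $H$ capacity $2$ on $[0,T-\lambda_e)$. All other transit capacities are zero, as are the storage costs and the initial storage. Choose the supply rates so that the flow $x^*=a/2$ has zero storage.

By Dirichlet's approximation theorem, there are numbers $\omega_k\ge2^k$ with $\omega_{k+1}\ge2\omega_k$ such that $\omega_k\lambda_e$ is within $2^{-k}$ of $2\pi\mathbb Z$ for every arc $e$. Put

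$$p(t)=\sum_{k\ge1}\frac{k}{\omega_k}\sin(\omega_kt),\qquad c_e(t)=p(t)-p(t+\lambda_e).$$

The function $p$ is continuous. The $k$th term of the differentiated series for $c_e$ is bounded by $k2^{-k}$, so $c_e$ is continuously differentiable.

On the other hand, $p$ has unbounded variation on every open interval. To see this, let $\varphi\ge0$ be a nonzero smooth function with compact support in the interval. For $l\ne k$ we have $|\omega_l\pm\omega_k|\ge\omega_l/2$. Therefore

$$-\int p(t)\big(\varphi(t)\cos\omega_kt\big)'dt=\sum_{l\ge1}l\int\varphi(t)\cos(\omega_kt)\cos(\omega_lt)\,dt=\frac k2\int\varphi+O(1).$$

Bounded variation would keep the left-hand side bounded as $k\to\infty$.

Every feasible flow has zero storage on $H$, and hence has cost $\sum_{i\in H}\int_0^Tp\,r_i\,dt$. So $x^*$ is optimum. Suppose that a feasible dual solution has the same value. Since $x^*=a/2$, expression (8) forces $\bar c_e=0$ almost everywhere on $[0,T-\lambda_e)$ for each arc $e=(i,j)$ of $H$. By right continuity, the functions $q_i=\pi_i-p$ satisfy

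$$q_i(t)=q_j(t+\lambda_e),\qquad 0\le t<T-\lambda_e .$$

Follow the two closed walks. For large $T$, we obtain a half-open interval $J$ of length $\gamma_1+\gamma_2$ on which $q_v(t)=q_v(t+\gamma_1)=q_v(t+\gamma_2)$. Thus $q_v$ is invariant under the irrational rotation of $J$ that adds $\gamma_1$ or subtracts $\gamma_2$. The orbits are dense and $q_v$ is right continuous, so $q_v$ is constant on $J$. Then $\pi_v=p+q_v$ has unbounded variation, a contradiction. □

Together with Lemma 1 and Theorem 4.1, this yields a characterization.

**Corollary 2.** *Fix a network with constant transit times and a set $N_0\subseteq N$. The following statements are equivalent.*

1. *Strong duality holds for every time horizon and all feasible data that satisfy Assumption 1 and have positive storage capacities outside $N_0$.*
2. *The set $N_0$ is commensurable.*

### 5.2 Irregular Optimum Flows

Our last example shows that Theorem 4.1 covers instances with no regular optimum flow. Its construction is the dyadic averaging argument of Marks and Unger [13], which builds on discrepancy estimates of Laczkovich [12].

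**Example 5.1.** Regard $[0,1)$ as a circle, and let $f=\mathbf 1_{[0,1/2)}-\frac12$. Choose $\alpha_1,\alpha_2$ independently and uniformly at random. Put

$$(U_j\phi)(t)=\phi(t-\alpha_j),\qquad B_m=m^{-2}\sum_{0\le p,q<m}U_1^pU_2^q .$$

The Erdős–Turán inequality [11, Chapter 2, Theorem 2.5] gives

$$\|B_mf\|_\infty=O\Big(m^{-2}+\sum_{k\le m^2}k^{-1}|S_m(k\alpha_1)S_m(k\alpha_2)|\Big),\qquad S_m(t)=\frac1m\sum_{0\le p<m}e^{2\pi ipt}.$$

Since $\int_0^1|S_m|=O(\log(2m)/m)$, the expectation of this bound is $O(m^{-2}\log^3(2m))$. We can therefore fix $\alpha_1,\alpha_2$ such that $1,\alpha_1,\alpha_2$ are rationally independent and $\sum_{m=1,2,4,\dots}m\|B_mf\|_\infty<\infty$.

Now observe that

$$B_m-B_{2m}=\Big(\tfrac12(1-U_1^m)+\tfrac14(1-U_2^m)(1+U_1^m)\Big)B_m,\qquad 1-U_j^m=(1-U_j)\sum_{p<m}U_j^p .$$

Summing over the powers of two gives measurable functions $\phi_1,\phi_2$, bounded in absolute value by some $K$, with

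$$f=(1-U_1)\phi_1+(1-U_2)\phi_2 . \tag{9}$$

Equation (9) has no solution of bounded variation. Indeed, sum the jumps of both sides over the subgroup generated by $\alpha_1$ and $\alpha_2$. On the left we get $1$, because this subgroup contains $0$ but not $1/2$. On the right, absolutely summable jumps would give $0$.

Consider two nodes, horizon $T=2$, zero initial storage, and three arcs $j=0,1,2$ from the first node to the second. Let $\alpha_0=0$. Each arc has capacity $4K$ on $[0,1)$ and zero afterwards. Flow entering arc $j$ at time $t<1$ arrives at time $1+((t+\alpha_j)\bmod1)$, so the transit times are piecewise constant. The first node has supply rate $4K$ on $[0,1)$. The second has demand rate $4K-f(t)$ at time $1+t$.

A flow has zero storage exactly when $x_0+x_1+x_2=4K$ and $(x_1,x_2)$ solves (9). One such flow is given by $x_1=K+\phi_1$ and $x_2=K+\phi_2$.

Take $b\equiv1$, $d\equiv1$ and $c\equiv0$. The optimum value is zero, and every optimum flow has zero storage. So no optimum flow has bounded variation, although Theorems 4.1 and 4.2 apply.

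If instead $b\equiv0$, the problem is still feasible but has no piecewise constant feasible flow. Hence Assumption 2 cannot simply be omitted from Theorem 4.2.
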